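# Probabilistic Descent Without Unimodality

Claude

*Autonomous unpublished manuscript*

Abstract—**Amari showed that learning with a small constant step ε brings the weight vector near the optimum with high probability, provided the risk is unimodal. We determine which rules keep this property when unimodality is dropped. The risks are Lipschitz, grow linearly, and are observed through bounded unbiased gradient estimates. The rules add ε times a random vector whose law depends only on the present estimate, is continuous in it, has exponential tails, and points downhill on average. Such a rule concentrates on the global minima of every problem as ε → 0 if and only if its law is affine in the estimate and satisfies one divergence identity. The limiting distribution is then exactly a Gibbs distribution at every ε. We also give an error-correction rule for two-class linear classifiers that stores only the weight vector. If hyperplanes have probability zero, its long-run error rate tends to the global minimum as the step shrinks. With randomized decisions the same holds for every distribution; with deterministic decisions no error-correction rule achieves this.**

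Index Terms—**Constant learning rate, error-correction rule, Gibbs distribution, global convergence, minimum error rate, probabilistic descent.**

## I. Introduction

A probabilistic-descent rule keeps one weight vector and changes it slightly in response to each pattern. The main theorem of Amari [1, Theorem 2] says that, when the learning constant is small, the weight vector is eventually near the optimum with high probability. It requires a smooth risk whose only critical point is the optimum. It also requires a loss that vanishes on the decision boundary, which excludes the error rate. Both restrictions are listed in [1] as open problems.

Later work established long-run concentration near critical points under much weaker assumptions [2], [3]. When there are several minima, however, the noise helps to decide which one is preferred [4]. Azizian, Iutzeler, Malick, and Mertikopoulos [5], whose work is closest to ours, proved that stochastic gradient descent concentrates on the minimizers of a noise-dependent energy. These need not minimize the risk.

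The standard remedies enlarge the algorithm. Langevin methods introduce a separate temperature and take the step small in comparison [6]–[8]. Piecewise-deterministic samplers carry a velocity [9], [10]. Recent high-accuracy samplers use an inner rejection loop [11].

We ask what is possible with one learning constant, one bounded gradient estimate per step, and no memory beyond the weight vector. Under the regularity conditions of Section II, we find all rules for which the conclusion of Amari's theorem holds on every problem, in every dimension. Although this requirement concerns only the limit of small steps, it forces the limiting distribution to be exactly Gibbs at every step size. We also bound the speed of convergence.

The simplest such rule takes a step of exponential length with a biased random sign. Its ingredients are known. In one dimension it is a subsampled zig-zag process [9] observed at the ticks of its Poisson clock. Gradient-biased signs occur in Barker dynamics [12], and exponential step lengths were used for nonsmooth optimization in [13]. Our contribution is the classification, and above all its necessity half.

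We then turn to the error rate itself. The pocket algorithm [14] treats this criterion by storing a second weight vector and run lengths. Thermal rules [15], [16] perturb the weights even after correct decisions. Our rule does neither, and approaches the global minimum for every pattern distribution with a density. Its analysis is related to that of Tsetlin's automata [17] and to the power-law equilibria produced by noise proportional to the loss [18].

## II. Learning Problems and Learning Rules

Fix a bounded open convex set $G\subset\mathbb R^k$ containing $0$. A *problem* consists of a risk $R:\mathbb R^k\to\mathbb R$ and a measurable family of probability laws $\nu_W$ such that:

1. $R$ is Lipschitz, and $R(W)\ge c|W|-c'$ for some $c>0$ and $c'$.
2. All $\nu_W$ are carried by one compact subset of $G$, and the mean $m(W)$ of $\nu_W$ equals $\nabla R(W)$ for almost every $W$.

Here $\nu_W$ is the law of the gradient estimate at $W$. A typical estimate is the gradient of the loss on one random pattern. As in the usual oracle model, we do not require it to arise in this way. Put $R^*=\min R$.

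A *rule* is a family of probability laws $K(g,\cdot)$ on $\mathbb R^k$, weakly continuous in $g\in G$, such that for some $c_0>0$

$$
g\cdot\int h\,K(g,dh)<0\quad(g\ne0),\qquad \sup_{g\in G}\int e^{4c_0|h|}K(g,dh)<\infty. \tag{1}
$$

Given a learning constant $\epsilon>0$, we draw $g_i$ from $\nu_{W_i}$, draw $H_i$ from $K(g_i,\cdot)$, and set

$$
W_{i+1}=W_i+\epsilon H_i. \tag{2}
$$

The rule of [1] is $H=-Cg$ with $C$ positive definite. Its norm-clipped, stochastically quantized, and Gaussian-perturbed versions are also rules.

We call a rule *universal* if, for every problem, every $W_1$, and every $\mu>0$,

$$
\lim_{\epsilon\to0}\ \limsup_{i\to\infty}\ \Pr\{R(W_i)\ge R^*+\mu\}=0. \tag{3}
$$

Since $R$ is continuous and coercive, this is the conclusion of Amari's theorem with the set of global minimizers as the target.

A rule is *affine* if

$$
K(g,\cdot)=a-\sum_{j=1}^k g_jb_j, \tag{4}
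$$

where $a$ is a probability law and $b=(b_1,\dots,b_k)$ consists of finite signed measures. Positivity of $K(\pm te_j,\cdot)$ for a small $t>0$ gives $|b_j|\le a/t$. Put

$$
C_{ij}=\int h_i\,b_j(dh),\qquad \Sigma=\int hh^t\,a(dh).
$$

The first condition in (1) implies that $a$ has mean zero and that $v^tCv>0$ for $v\neq0$. Thus the mean correction of an affine rule is $-\epsilon C\nabla R$, as in [1].

An affine rule is *balanced* if $\operatorname{div}b=\lambda(\delta_0-a)$ for some constant $\lambda>0$. This means that

$$
\int\nabla f\cdot db=\lambda\Big(\int f\,da-f(0)\Big),\qquad f\in C_c^\infty(\mathbb R^k). \tag{5}
$$

The next two sections prove that **a rule is universal if and only if it is balanced**.

## III. Balanced Rules and Convergence Theorem

We use two published results.

*Prokhorov's theorem* (see [19]): Let $a$ have mean zero and finite nonsingular covariance $\Sigma$. If some convolution power of $a$ has a nonzero absolutely continuous part, then the total variation distance between $a^{*n}$ and $N(0,n\Sigma)$ tends to zero.

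*Markov chain convergence theorem* [20, Theorem 4]: A $\phi$-irreducible aperiodic chain on $\mathbb R^k$ with invariant probability $\pi$ converges to $\pi$ in total variation from $\pi$-almost every initial point.

The law $a$ of a balanced rule may be singular. We first show that its convolution powers spread out nevertheless.

*Lemma 1:* For a balanced rule and any closed ball, $a^{*n}$ dominates a positive multiple of Lebesgue measure on that ball for every sufficiently large $n$.

*Proof:* Consider the matrix of finite signed measures $\beta_{ij}=h_ib_j$. By (5),

$$
\sum_l\partial_l\beta_{il}=b_i-\lambda h_ia,
$$

which is a finite measure. Let $D$ be the determinant of $\beta$, with convolution as multiplication. Differentiate the identity $\sum_i\operatorname{adj}(\beta)_{ji}*\beta_{il}=\delta_{jl}D$ in the $l$th variable and sum over $l$. This gives

$$
\partial_jD=\sum_i\operatorname{adj}(\beta)_{ji}*(b_i-\lambda h_ia).
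$$

Hence $\nabla D$ is a finite measure, and translation by $z$ changes $D$ by $O(|z|)$ in total variation. The mollifications of $D$ therefore converge to $D$ in total variation, so $D$ is absolutely continuous. Its total mass is $\det C\ne0$. Also $D\ll a^{*k}$, because each $\beta_{ij}\ll a$. Thus $a^{*k}$ has a nonzero absolutely continuous part, and in particular $\Sigma$ is nonsingular.

Let $f_n$ be the density of the absolutely continuous part of $a^{*n}$. Write $n=n'+n''$ with $|n'-n''|\le1$. By Prokhorov's theorem, $x\mapsto f_{n'}(x)$ and $x\mapsto f_{n''}(z-x)$ are both within $o(1)$ in $L^1$ of the $N(0,n'\Sigma)$ density, uniformly for $z$ in the ball. So $f_{n'}*f_{n''}$ is positive on the ball for large $n$. A convolution of nonnegative integrable functions is lower semicontinuous, so it has a positive minimum there. ∎

For a given problem, the means $m(W)$ lie in a compact subset of $G$. Choose $\theta\in(0,1)$ such that $m(W)/(1-\theta)\in G$ for all $W$. For an affine rule, the law of $H_i$ given $W_i=W$ is

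$$
K(m(W),\cdot)=\theta a+(1-\theta)K\Big(\frac{m(W)}{1-\theta},\cdot\Big)\ge\theta a. \tag{6}
$$

*Theorem 1:* Let the rule be balanced. For every problem, every $\epsilon>0$, and every $W_1$, the law of $W_i$ converges in total variation to the law with density

$$
\pi_\epsilon(W)\propto e^{-\lambda R(W)/\epsilon}. \tag{7}
$$

Moreover, for $\epsilon\le1$ and $\mu>0$,

$$
\lim_{i\to\infty}\Pr\{R(W_i)\ge R^*+\mu\}\le A\epsilon^{-k}e^{-\lambda\mu(1/\epsilon-1)}, \tag{8}
$$

where $A$ depends only on $R$ and $\lambda$. In particular, the rule is universal.

*Proof:* Let $P$ be the transition operator of (2), and write $\pi=\pi_\epsilon$. Almost everywhere, $-\pi m=(\epsilon/\lambda)\nabla\pi$. For $f\in C_c^\infty$, equation (4) and integration by parts in $W$ give

$$
\int\pi\,Pf\,dW=\int\pi(W)\Big[\int f(W+\epsilon h)\,a(dh)-\frac{\epsilon}{\lambda}\int\nabla f(W+\epsilon h)\cdot b(dh)\Big]dW.
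$$

By (5), applied to $h\mapsto f(W+\epsilon h)$, the bracket equals $f(W)$. Thus $\pi$ is invariant.

By (6) and Lemma 1, $P^n(W,E)>0$ for all large $n$ whenever $E$ has positive Lebesgue measure. The chain is therefore irreducible and aperiodic. It converges to $\pi$ from almost every point, and hence from every absolutely continuous initial law.

Absolutely continuous measures remain so under $P$, since $\pi$ is invariant and positive. By (6) and Lemma 1 again, a fixed positive fraction of any measure becomes absolutely continuous in a fixed number of steps. The singular mass of the law of $W_i$ thus tends to zero, and convergence holds from every point.

Finally, the Lipschitz property gives $\int e^{-\lambda(R-R^*)/\epsilon}dW\ge c\epsilon^k$. The same integral over $\{R\ge R^*+\mu\}$ is at most $e^{-\lambda\mu(1/\epsilon-1)}\int e^{-\lambda(R-R^*)}dW$. Dividing proves (8). ∎

*Corollary 1:* Let $u$ be a random vector such that $|u\cdot g|\le1$ for all $g\in G$ and $\mathbb E\,uu^t$ is nonsingular. Let $\xi$ be an independent exponential variable of mean one. Then the rule

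$$
H=\begin{cases}+\xi u&\text{with probability }(1-u\cdot g)/2,\\ -\xi u&\text{with probability }(1+u\cdot g)/2\end{cases} \tag{9}
$$

is universal, with $\lambda=1$ and $C=\mathbb E\,uu^t$.

*Proof:* Let $\sigma$ be an independent fair sign. Then (4) holds with $\int f\,da=\mathbb Ef(\sigma\xi u)$ and $\int f\,db=\mathbb E[\sigma uf(\sigma\xi u)]$. The mean of $H$ is $-Cg$ and $u$ is bounded, so (1) holds. Equation (5) follows from $\mathbb EF'(\xi)=\mathbb EF(\xi)-F(0)$, applied to $F(t)=f(\sigma tu)$. ∎

For $G=(-1,1)^k$ one may take $u$ to be a random coordinate vector. Each step then uses a single estimated partial derivative.

## IV. Converse of the Convergence Theorem

For a law $\nu$ on $G$, let $\mathbb E_\nu$ denote expectation when $g\sim\nu$ and $H\sim K(g,\cdot)$. For vectors $|v|\le2$ and scalars $|p|<c_0$, put

$$
\psi(\nu,v,p)=\mathbb E_\nu\int_0^{v\cdot H}e^{pt}\,dt. \tag{10}
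$$

For $p\ne0$ this equals $(\mathbb E_\nu e^{pv\cdot H}-1)/p$. It is linear in $\nu$ and nondecreasing in $p$, and it is strictly increasing unless $v\cdot H=0$ almost surely. By (1) and weak continuity, $\psi(\delta_g,v,p)$ is continuous in $(g,v,p)$.

The next lemma adapts the scale function of a one-dimensional diffusion. It shows how to certify that the optimum is seldom visited.

*Lemma 2:* Suppose a problem has a unique global minimizer $W^*$. Let $\varphi:\mathbb R^k\to\mathbb R$ have a uniformly continuous gradient with $|\nabla\varphi|\le2$. Let $s_0<s^*<s_1$, where $s^*=\varphi(W^*)$. Suppose $U\in C^1[s_0,s_1]$ satisfies $|U'|<c_0$,

$$
U(s^*)>\max\{U(s_0),U(s_1)\}, \tag{11}
$$

and, for some $\gamma>0$,

$$
\Psi(W):=\psi\big(\nu_W,\nabla\varphi(W),U'(\varphi(W))\big)\ge\gamma\quad\text{whenever }s_0\le\varphi(W)\le s_1. \tag{12}
$$

Then there are $\mu,\eta,B>0$ such that, for all small $\epsilon$ and all $W_1$,

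$$
\limsup_{n\to\infty}\frac1n\sum_{i=1}^n\Pr\{R(W_i)<R^*+\mu\}\le Be^{-\eta/\epsilon}. \tag{13}
$$

*Proof:* Subtract a constant so that $U(s_0),U(s_1)<0<U(s^*)$. Extend $U$ to a $C^1$ function on $\mathbb R$ with $|U'|<c_0$ that is negative outside $[s_0,s_1]$ and is eventually linear, with limit $-\infty$, at both ends. Choose $\mu,\eta>0$ such that $U(\varphi(W))\ge\eta$ whenever $R(W)<R^*+\mu$.

The function $F(W)=\int_{-\infty}^{\varphi(W)}e^{U(s)/\epsilon}ds$ is bounded. With $s=\varphi(W)$ and $\Delta=[\varphi(W+\epsilon H)-s]/\epsilon$, we have

$$
F(W+\epsilon H)-F(W)=\epsilon e^{U(s)/\epsilon}\int_0^\Delta e^{[U(s+\epsilon t)-U(s)]/\epsilon}\,dt.
$$

The last integral is at most $2|H|e^{2c_0|H|}$ in absolute value. As $\epsilon\to0$, it converges to $\int_0^{\nabla\varphi(W)\cdot H}e^{U'(s)t}dt$, uniformly in $W$ and for $H$ in bounded sets. By (1), its expectation is bounded in absolute value by a constant $B_0$ and converges to $\Psi(W)$ uniformly in $W$.

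Use (12) when $s\in[s_0,s_1]$, and $U(s)<0$ otherwise. For small $\epsilon$ this gives

$$
\frac{PF(W)-F(W)}{\epsilon}\ge\frac\gamma2e^{\eta/\epsilon}\,\mathbf 1\{R(W)<R^*+\mu\}-B_0.
$$

Take expectations at $W_1,\dots,W_n$ and average. The left side telescopes and tends to zero, which proves (13). ∎

*Theorem 2:* If a rule is not balanced, then (13) holds for some problem with a smooth risk and a unique global minimizer. In particular, the rule is not universal.

*Proof:* Assume that no problem with a smooth risk satisfies the hypotheses of Lemma 2. We show that the rule is balanced.

For a unit vector $u$, let $S_+(u)$ be the set of $\tau>0$ such that

$$
\psi(\nu,u,\tau m)>0
$$

for some finitely supported law $\nu$ on $G$ with mean $mu$, where $0<m<c_0/\tau$. Define $S_-(u)$ in the same way with $\psi<0$. Both sets are open.

*Step 1: $\inf S_+(u)\ge\sup S_-(-u)$.*

Suppose not. Then there are $0<\tau<\tau'$ and finitely supported laws $\nu,\nu'$, with means $mu$ and $-m'u$, such that

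$$
\psi(\nu,u,p)>0,\qquad\psi(\nu',u,-p')>0, \tag{14}
$$

where $p=\tau m$ and $p'=\tau'm'$ lie in $(0,c_0)$. Here we used $\psi(\nu',u,-p')=-\psi(\nu',-u,p')$.

Choose $d\in(\tau/\tau',1)$, and put $s_0=-1$ and $s_1=1/m+d/m'$. Let $\alpha(s)$ equal $1$ on $(0,1/m)\cup(s_1,\infty)$ and $0$ elsewhere. Define $r$ and $U$ by $r(0)=U(0)=0$ and

$$
r'=\alpha m-(1-\alpha)m',\qquad U'(s)=\begin{cases}p,&s<1/m,\\-p',&s>1/m.\end{cases}
$$

The global minimum of $r$ is at $0$, and its other local minimum has value $r(s_1)=1-d>0$. Also $U(s_0)=-p<0$ and $U(s_1)=\tau-d\tau'<0$.

Replace each jump of $\alpha$ and $U'$ by a smooth, strictly monotone transition on a short interval. Near $1/m$, finish the transition of $\alpha$ before starting that of $U'$. Place the last transition of $\alpha$ to the right of $s_1$. If the intervals are short enough, $r$ has a unique global minimizer $s^*$, close to $0$, and (11) holds.

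On $[s_0,s_1]$ we have $U'\ge-p'$ everywhere, and $U'=p$ wherever $\alpha>0$. Put $\nu^s=\alpha(s)\nu+(1-\alpha(s))\nu'$, which has mean $r'(s)u$. By linearity and monotonicity, $\psi(\nu^s,u,U'(s))$ is at least the smaller of the two quantities in (14).

Let $W_\perp$ be the component of $W$ orthogonal to $u$, and set

$$
\varphi(W)=u\cdot W,\qquad R(W)=r(u\cdot W)+\kappa\sqrt{1+|W_\perp|^2}.
$$

Let $\nu_W$ be $\nu^{u\cdot W}$ translated by the gradient of the last term, which has length at most $\kappa$. For small $\kappa>0$ this is a problem, and (12) holds by continuity of $\psi$. This contradicts our assumption.

*Step 2: Each direction has a constant $\lambda(u)$.*

By (1), $\psi(\delta_{mu},u,p)$ is negative at $p=0$ and strictly increasing in $p$, for $m>0$. Hence $S_-(u)$ is nonempty. If $0<\tau<\tau'<\inf S_+(u)$, then for small $m$

$$
\psi(\delta_{mu},u,\tau m)<\psi(\delta_{mu},u,\tau'm)\le0.
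$$

Thus $\sup S_-(u)\ge\inf S_+(u)$. Together with Step 1, this gives

$$
\inf S_+(u)\ge\sup S_-(-u)\ge\inf S_+(-u)\ge\sup S_-(u)\ge\inf S_+(u).
$$

Call the common positive value $\lambda(u)=\lambda(-u)$.

To see that it is finite, take $\nu_0=(\delta_{tu}+\delta_{-tu})/2$ with $t>0$ small. Replacing $u$ by $-u$ if necessary, assume $\psi(\nu_0,u,0)\ge0$. Strict monotonicity gives $\psi(\nu_0,u,c_0/2)>0$. This persists when $\nu_0$ is translated by $mu$ for small $m>0$, so $S_+(u)$ is nonempty.

Since $S_+(u)$ and $S_-(u)$ are open, neither contains $\lambda(u)$. Therefore

$$
\mathbb E_\nu\,e^{\lambda(u)m\,u\cdot H}=1 \tag{15}
$$

for every finitely supported $\nu$ with mean $mu$, where $0<m<c_0/\lambda(u)$.

*Step 3: The rule is affine.*

Let $\nu$ be finitely supported with mean $g$, and choose $t>0$ with $-tg\in G$. For a unit vector $u$ and small $m>0$, the point $g'=-tg+(1+t)mu$ lies in $G$. Both

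$$
\frac{t\nu+\delta_{g'}}{1+t}\qquad\text{and}\qquad\frac{t\delta_g+\delta_{g'}}{1+t}
$$

have mean $mu$. Applying (15) to each and subtracting gives $\mathbb E_\nu e^{pu\cdot H}=\mathbb E_{\delta_g}e^{pu\cdot H}$ for all small $p>0$.

Both sides are analytic for $|\operatorname{Re}p|<4c_0$, so they agree for imaginary $p$. Since $u$ is arbitrary, the characteristic functions agree, and $\int K(x,\cdot)\,\nu(dx)=K(g,\cdot)$. This proves (4).

Now (15), with $\nu=\delta_{mu}$ and $p=\lambda(u)m$, reads

$$
\lambda(u)\Big(\int e^{pu\cdot h}\,a(dh)-1\Big)=p\,u\cdot\int e^{pu\cdot h}\,b(dh) \tag{16}
$$

for small $p>0$. Comparing coefficients of $p^2$ shows that $\Sigma$ is positive definite and that

$$
\lambda(v)=\frac{2v^tCv}{v^t\Sigma v} \tag{17}
$$

for unit $v$. We use (17) to define $\lambda(v)$ for all $v\ne0$. This function lies between two positive constants.

*Step 4: $\lambda$ is constant.*

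Suppose not, so that $k\ge2$. We construct a curved valley that climbs where $\lambda$ is small and descends where it is large.

Being rational, $\lambda$ is nonconstant in every neighborhood of $e_1$. Choose $\varphi(W)=w_1+\chi(W)$, with $\chi\in C_c^\infty$ and $|\nabla\chi|\le1/2$, such that $\lambda(\nabla\varphi(W^\circ))\ne\lambda(e_1)$ at some point $W^\circ$. The vector field

$$
Y=\frac{C^t\nabla\varphi}{\nabla\varphi^tC\nabla\varphi}
$$

is smooth, is constant outside a compact set, and satisfies $Y\cdot\nabla\varphi=1$.

Fix a level of $\varphi$ so low that its level set is a hyperplane. Each trajectory of $Y$ crosses this hyperplane exactly once. Let $z(W)\in\mathbb R^{k-1}$ be the crossing point of the trajectory through $W$, with the origin chosen so that $z(W^\circ)=0$. Then $(s,z)=(\varphi(W),z(W))$ are smooth global coordinates in which $Y=\partial_s$. Trajectories spend a uniformly bounded time in the support of $\chi$, so this change of coordinates and its inverse have bounded derivatives.

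Let $\ell(s)$ be the value of $\lambda(\nabla\varphi)$ at $(s,0)$. It is nonconstant and equals $\lambda(e_1)$ for large $|s|$. Hence there are $s^*<s_1$ with $\ell(s^*)<\ell(s_1)$. Choose $d\in(\ell(s^*)/\ell(s_1),1)$, and take a smooth function $r$ that

- decreases strictly up to $s^*$;
- rises strictly by $1$ on a short interval beginning at $s^*$, and then stays constant;
- falls by $d$ on a short interval ending at $s_1$, and then increases;
- is linear, with nonzero slope, near each of $\pm\infty$.

Its unique global minimizer is $s^*$. If the two intervals are short enough, $\int_{s^*}^{s_1}\ell r'\,ds<0$. Put $s_0=s^*-1$ and

$$
U'(s)=\ell(s)r'(s)\,\mathbf 1\{s\ge s^*\}+\eta.
$$

This is continuous because $r'(s^*)=0$. For small $\eta>0$, (11) holds, and $U'-\ell r'\ge\eta$ on $[s_0,s_1]$.

For $\Lambda>0$, define

$$
R_0=r(s)+\sqrt{1+|z|^2}+\frac{\Lambda}{1+e^s}\cdot\frac{|z|^2}{1+|z|^2}.
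$$

As a function of $W$, this is smooth and Lipschitz, grows linearly, and has the unique global minimizer $(s^*,0)$. We claim that for large $\Lambda$

$$
U'(s)-\lambda(\nabla\varphi)\,\partial_sR_0\ge\eta/2\qquad(s_0\le s\le s_1). \tag{18}
$$

The last term of $R_0$ is nonincreasing in $s$. By continuity, (18) therefore holds for $|z|\le z_0$, with some $z_0>0$ independent of $\Lambda$. For $|z|\ge z_0$, the $s$-derivative of that term is at most $-c\Lambda$ on $[s_0,s_1]$, with $c>0$. So (18) holds there too when $\Lambda$ is large.

Now take the risk $\kappa R_0$ with exact gradients, and use $\kappa U$ in Lemma 2. For small $\kappa>0$ this is a problem and $|\kappa U'|<c_0$. Write $v=\nabla\varphi$. Expanding (10) by means of (4) and then using (17), we obtain

$$
\Psi=-\kappa\,v^tC\nabla R_0+\frac\kappa2U'\,v^t\Sigma v+O(\kappa^2)
=\frac\kappa2\,v^t\Sigma v\,\big(U'-\lambda(v)\,\partial_sR_0\big)+O(\kappa^2),
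$$

uniformly on $\{s_0\le\varphi\le s_1\}$. Since $|v|\ge1/2$, inequality (18) gives (12) for small $\kappa$. This contradicts our assumption.

Thus $\lambda$ is constant. Continuing (16) to imaginary $p$ gives the Fourier transform of the identity $\operatorname{div}b=\lambda(\delta_0-a)$. The rule is balanced. ∎

*Corollary 2:* No rule of the form $H=-Cg+\zeta$, with the law of $\zeta$ independent of $g$, is universal. Neither is any rule for which $K(0,\cdot)$ is carried by a countable set.

*Proof:* In the first case, $\mathbb Ee^{v\cdot H}=e^{-v^tCg}\,\mathbb Ee^{v\cdot\zeta}$ is not affine in $g$ for small $v\ne0$. In the second case, the conclusion of Lemma 1 fails. Theorem 2 applies to both. ∎

This is consistent with the Langevin results [6]–[8], where the injected noise grows without bound relative to the gradient step.

## V. Convergence Rate of Learning

The accuracy of a balanced rule is given by (7) and (8), and it does not depend on the gradient noise. We now bound the speed.

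Let $\Gamma_\epsilon$ be the Poincaré constant of $\pi=\pi_\epsilon$. This is the least number such that $\operatorname{Var}_\pi f\le\Gamma_\epsilon\int|\nabla f|^2d\pi$ for all smooth $f\in L^2(\pi)$. Let $q_i$ be the density of $W_i$, and put $\chi_i^2=\int(q_i/\pi-1)^2d\pi$.

*Theorem 3:* Let the rule be balanced, and suppose $\Gamma_\epsilon$ and $\chi_1^2$ are finite. Then

$$
\chi_i^2\le2\exp\Big(-\frac{c\,(i-1)}{1+\Gamma_\epsilon/\epsilon^2}\Big)\chi_1^2, \tag{19}
$$

where $c>0$ depends only on the rule (including $k$ and $G$) and on $\theta$ in (6).

*Proof:* All constants below have only this dependence, and norms are those of $L^2(\pi)$. For $f\in L^2(\pi)$, let $\bar f(W)$ and $V(W)$ be the mean and variance of $f$ under the uniform law on the ball of radius $\epsilon$ about $W$. By (6) and Lemma 1, there is a fixed $n$ for which $P^n(W,\cdot)$ dominates $c_1$ times that uniform law. Hence

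$$
\|f\|^2-\|P^nf\|^2=\int\operatorname{Var}_{P^n(W,\cdot)}(f)\,d\pi\ge c_1\int V\,d\pi. \tag{20}
$$

Let $\tilde f$ be the convolution of $f$ with a fixed mollifier scaled to radius $\epsilon$. Subtracting the constant $\bar f(W)$ inside the convolution and applying the Cauchy–Schwarz inequality gives

$$
|\tilde f-\bar f|^2+\epsilon^2|\nabla\tilde f|^2\le c_2V.
$$

Over a distance $\epsilon$, the density $\pi$ changes by a factor of at most $\exp(\lambda\sup_G|g|)$. With $t=\int\tilde f\,d\pi$, Fubini's theorem and the Poincaré inequality for $\tilde f$ therefore give

$$
\operatorname{Var}_\pi f\le\|f-t\|^2\le c_3\int\big(V+(\bar f-t)^2\big)d\pi\le c_4\Big(1+\frac{\Gamma_\epsilon}{\epsilon^2}\Big)\int V\,d\pi.
$$

By (20), functions of mean zero satisfy $\|P^nf\|^2\le(1-\gamma)\|f\|^2$, where $\gamma=c_5/(1+\Gamma_\epsilon/\epsilon^2)$ and we may take $c_5\le1/2$. The adjoint of $P^n$ obeys the same bound. The adjoint of $P$ is a contraction and maps $q_i/\pi-1$ to $q_{i+1}/\pi-1$. Thus $\chi_i^2\le(1-\gamma)^{\lfloor(i-1)/n\rfloor}\chi_1^2$, which implies (19). ∎

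For a multimodal risk, $\Gamma_\epsilon$ can be exponentially large in $1/\epsilon$, so accuracy is still bought with time. The sampler of [11] also has cost nearly linear in the Poincaré constant, and we do not claim to improve its dependence on the dimension.

## VI. Classifiers with Minimum Error Rate

By Corollary 2, a universal rule must move even when $g=0$. An error-correction rule must instead stand still after every correct decision. We obtain global convergence for such a rule by using the errors themselves in place of gradients.

Let the labeled patterns $(x,y)\in\mathbb R^{k-1}\times\{\pm1\}$ be independent and identically distributed, with $k\ge2$, and put $X=(x,1)$. The vector $W$ decides $+1$ if $W\cdot X>0$, and $-1$ otherwise. Let $L(W)$ be its error probability and put $L^*=\inf L$. The infimum may be taken over $|W|_\infty=1$.

Fix a positive integer $N$, put $\epsilon=N^{-2}$, and define

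$$
S=\{W\in\epsilon\mathbb Z^k:|W|_\infty=1\},\qquad S_0=S\cap N^{-1}\mathbb Z^k.
$$

Two points of $\epsilon\mathbb Z^k$ are *neighbors* if they differ by $\epsilon$ in one coordinate and agree in the others. Under this relation $S$ is connected, and $|S|\le(3N^2)^k$.

For $j=0,\dots,N-1$, let $Q_j$ round each coordinate $m/N^2$ to $\lfloor(m+j)/N\rfloor/N$. Then $Q_j$ maps $S$ into $S_0$, fixes $S_0$, and moves each coordinate by less than $1/N$. For neighbors $W,W'$, exactly one index $j=j(W,W')$ satisfies $Q_jW\ne Q_jW'$.

*Lemma 3:* Let $\rho:S_0\to[0,1]$. Consider the chain on $S$ that moves from $W$ to each neighbor $W'\in S$ with probability $\rho(Q_{j(W,W')}W)/(2k)$, and otherwise stays at $W$. Let $\bar\rho(W)$ be the geometric mean of $\rho(Q_0W),\dots,\rho(Q_{N-1}W)$. From every initial state,

$$
\limsup_{i\to\infty}\mathbb E\,\bar\rho(W_i)\le(3N^2)^{k/N}\min\rho. \tag{21}
$$

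*Proof:* Suppose first that $\min\rho>0$. The chain is irreducible. It is aperiodic because every state has a neighbor outside $S$. For $j=j(W,W')$,

$$
\bar\rho(W)^{-N}\rho(Q_jW)=\prod_{l\ne j}\rho(Q_lW)^{-1}=\bar\rho(W')^{-N}\rho(Q_jW').
$$

By detailed balance, the limiting law is $\pi\propto\bar\rho^{-N}$. Jensen's inequality gives

$$
\mathbb E_\pi\bar\rho\le\big(\mathbb E_\pi\bar\rho^N\big)^{1/N}=\Big(\frac{|S|}{\sum_W\bar\rho(W)^{-N}}\Big)^{1/N}\le|S|^{1/N}\min\rho,
$$

where the last step uses $\bar\rho=\rho$ on $S_0$.

Now suppose that $\min\rho=0$. The set $\{\bar\rho=0\}$ is absorbing, because a move changes only a rounding at which $\rho$ is positive. It is accessible from every state, because all moves within $S$ are possible outside it. Hence $\bar\rho(W_i)=0$ eventually, with probability one. ∎

### Deterministic Decisions

At each time, classify the pattern by $W$. Draw $W'$ uniformly from the $2k$ neighbors of $W$, and put $V=Q_{j(W,W')}W$. Replace $W$ by $W'$ if $W'\in S$ and

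$$
y\,V\cdot X<-|X|_1/N. \tag{22}
$$

Condition (22) implies $y\,W\cdot X<0$, so only misclassified patterns cause corrections.

*Theorem 4:* Suppose that every hyperplane in the pattern space has probability zero. For every $W_1\in S$,

$$
\limsup_{i\to\infty}\mathbb EL(W_i)\le(3N^2)^{k/N}L^*+\omega_N,\qquad
\omega_N=\sup_{|V|_\infty=1}\Pr\{|V\cdot X|\le|X|_1/N\}. \tag{23}
$$

The bound tends to $L^*$ as $N\to\infty$. Consequently (3) holds with the error rate $L$ as the risk.

*Proof:* Apply Lemma 3 with $\rho(V)$ equal to the probability of (22). If $W$ errs, then $y\,Q_jW\cdot X\le|X|_1/N$ for every $j$. Thus $L(W)\le\rho(Q_jW)+\omega_N$ for every $j$, and so $L\le\bar\rho+\omega_N$ on $S$.

Every $W$ with $|W|_\infty=1$ is within $1/N$ of some $V\in S_0$ in the maximum norm, and then $\rho(V)\le L(W)$. Hence $\min\rho\le L^*$, and (23) follows from (21).

If $\omega_N$ did not tend to zero, there would be a subsequence of vectors $V_N\to V$, with $|V|_\infty=1$, for which the probabilities in (23) stay above some $c>0$. The reverse Fatou lemma would give $\Pr\{V\cdot X=0\}\ge c$, contrary to the hypothesis. The last assertion is Markov's inequality applied to $L-L^*$. ∎

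### Randomized Decisions

Draw $W'$ and $V$ as before, but classify the pattern by $V+\zeta/\sqrt N$, where $\zeta$ is independent and uniform on $[-1,1]^k$. Replace $W$ by $W'$ if this decision is wrong and $W'\in S$.

*Theorem 5:* For every distribution of $(x,y)$ and any initial states, this rule satisfies

$$
\lim_{N\to\infty}\ \limsup_{i\to\infty}\ \Pr\{\text{error at time }i\}=L^*.
$$

*Proof:* The error probability is always at least $L^*$. For the upper bound, apply Lemma 3 with $\rho(V)=\mathbb EL(V+\zeta/\sqrt N)$. Two roundings of $W$ differ by at most $1/N$ in each coordinate, so their perturbed laws are within $k/\sqrt N$ in total variation. The error probability in state $W$ is therefore at most $\bar\rho(W)+k/\sqrt N$. By (21), it remains to show that $\limsup_N\min\rho\le L^*$.

If $|W|_\infty=1$ and $\Pr\{W\cdot X=0\}=0$, then $L$ is continuous at $W$, so $\limsup_N\min\rho\le L(W)$. The infimum of $L$ over such vectors is $L^*$. Indeed, given any $W$, lower its last coordinate by $t$, and let $t\downarrow0$ through values with $\Pr\{W\cdot X=t\}=0$. The resulting vectors can be normalized, and their decisions converge pointwise to those of $W$. ∎

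Randomized decisions cannot be avoided if all distributions are to be covered.

*Theorem 6:* Consider a classifier whose internal state determines its decision on each pattern. Suppose the state changes only after an error, as a possibly random function of the state and the present labeled pattern. For each $p\in(0,1/2)$ there is a distribution with $L^*=p$ for which

$$
\limsup_{i\to\infty}\Pr\{\text{error at time }i\}\ge2p(1-p)>L^*.
$$

*Proof:* Use a single pattern $x$. Choose $\Pr\{y=1\}$ from $\{p,1-p\}$ by one initial toss of a fair coin. At an error, the label is necessarily the opposite of the decision. So the sequence of states after successive errors is independent of the coin.

Given this sequence, each waiting time for an error has mean

$$
\frac12\Big(\frac1p+\frac1{1-p}\Big)=\frac1c,\qquad c=2p(1-p).
$$

The time $T_n$ of the $n$th error therefore has mean $n/c$. For $0<s<1$, Jensen's inequality gives

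$$
\sum_{i\ge1}s^i\Pr\{\text{error at time }i\}=\sum_{n\ge1}\mathbb E\,s^{T_n}\ge\sum_{n\ge1}s^{n/c}.
$$

Multiply by $1-s$ and let $s\uparrow1$. The upper limit of the error probability is at least $c$ for the mixture, and hence for one of the two distributions. ∎

## VII. Conclusion

For the problems and rules of Section II, Amari's conclusion survives the loss of unimodality exactly when the rule is balanced. A balanced rule has an exact Gibbs limit at every learning constant. Every other rule, on some smooth problem, spends an exponentially small fraction of its time near the optimum. For linear classifiers, the error rate itself can be minimized globally by error correction, with deterministic decisions when hyperplanes have probability zero and with randomized decisions in general.

Some questions remain. The classification assumes bounded gradient estimates, and it does not cover rules that have memory or whose law $K$ depends on $W$ or $\epsilon$. The converse uses general unbiased estimates, and we have not proved it for the narrower class of estimates that are gradients of individual losses. Finally, Theorems 4 and 5 describe long-run accuracy only and give no polynomial bound on the learning time.
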